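# Tail Index Regression without Instruments or Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the concern that the words in a viral post are correlated with unobserved determinants of its success, we study tail index regression with a hidden confounder and any number of controls. We assume no instrument and no sparsity. We require only that the odds of the binary covariate of interest, given the controls and the confounder, lie between $1/\Gamma$ and $\Gamma$. First, we construct a confidence set by linear programming. It is valid in finite samples and shrinks to the true coefficient whenever the tail index is bounded away from zero and infinity. Second, we find the best attainable length and show that this construction attains it. With $n$ tail observations, the length is of order $\log\Gamma/\log n$ in the worst case, $(\log\Gamma/\log n)^2$ under continuous heterogeneity, and $\Gamma^{1/2}n^{-1/4}$ when the sparse exogenous model is true. In the continuous case we obtain the exact constant. An effect of size $h$ can be distinguished from confounding of strength up to $\Gamma=n^{\kappa(h)+o(1)}$, and no further, for an explicit exponent $\kappa(h)$ given by elliptic integrals.

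## 1 Introduction

Many outcomes have Pareto tails, and one often wants to know which covariates make the tail heavier. The tail index regression of Wang and Tsai (2009) models the conditional Pareto exponent as $\alpha(X)=\exp(X^\intercal\theta_0)$. Sasaki, Tao and Wang (2024), henceforth STW, develop regularized estimation and debiased inference for high-dimensional $X$. Chen and Zhou (2026) and Geng et al. (2026) give further high-dimensional methods.

Consider the leading example of STW, in which $Y$ counts the likes of a post and $X$ records its words. The word of interest is correlated with thousands of other words. It is also correlated with traits of the author that are not recorded. STW handle the first problem by assuming sparsity. For the second, they add an unobserved term $C$ to the index and use an instrument. They point out that selection on the outcome can invalidate an instrument that is valid in the population, and their sufficient condition for validity concerns classical measurement error. This leaves open what can be learned when $C$ is an omitted cause and no instrument is available.

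There is a reason to expect a positive answer. The tail index of a mixture is the smallest index among its components, whatever their weights. If confounding only changes the weights of the types in two groups, it does not change the ratio of their tail indices. This identification idea is not new. Uehara (2026, Proposition 2) states it for tail indices, and Ben-Moshe and Genesove (2025) use a common support endpoint to dispense with instruments in frontier models. D'Haultfœuille and Maurel (2013) and Bodik and Thams (2026) give other identification arguments based on extremes. None of these results says how accurately a confounded tail index coefficient can be learned from a sample.

We answer this question. Let $\Gamma$ bound the odds of the covariate of interest given all other determinants of the tail index, observed or not. We construct a confidence set that is valid for every distribution satisfying this bound. Its length adapts to the heterogeneity in the tail index that remains after adjustment for controls. For $\Gamma$ between a large constant and a small power of $n$, the results are as follows.

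| Remaining heterogeneity | Optimal length | Result |
|---|---|---|
| Bounded, otherwise arbitrary | $\log\Gamma/\log n$ | Theorem 2 |
| Density bounded above and below on an interval | $(\log\Gamma/\log n)^2$, with exact constant as $\Gamma\to\infty$ | Theorem 3 |
| None | $\Gamma^{1/2}n^{-1/4}$ | Theorem 4 |

Each upper bound is matched by a lower bound for all valid procedures. In particular, the coefficients of $p$ binary covariates can be learned simultaneously whenever $\log p=o(n)$, even if all coefficients are nonzero and all covariates are endogenous.

Theorem 3 is the main result. The identification argument suggests comparing the numbers of very large outcomes in the two groups. This detects an effect of size $h$ against confounding of strength $n^{1-e^{-h}}$. We show that this exponent is optimal only when $h\ge\log2$. For small effects the optimal exponent is of order $\sqrt h$ rather than $h$. The gain comes from statistics that change sign but have a nonnegative mean under every Pareto distribution. We build them from the conformal map that underlies Zolotarev's approximation problem (Akhiezer, 1990).

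The paper also contributes to sensitivity analysis. Our restriction is closely related to that of Tan (2006). Rosenbaum (2004) defines the design sensitivity as the largest $\Gamma$ that an effect withstands in large samples, and Howard and Pimentel (2021) exhibit tests for which it is infinite. It is infinite here as well. To our knowledge, the optimal rate at which $\Gamma$ may then grow with $n$ has not been determined before.

Finally, we borrow several tools. Optimization over a confidence band follows Donoho (1988) and Ignatiadis and Wager (2022), and our band is a variant of that of Owen (1995). Polyanskiy, Suresh and Wu (2017) combine linear programming duality with complex analysis for mixture problems. Brown and Grabovsky (2024) obtain power laws for the extrapolation of completely monotone functions. Logarithmic rates are known for endpoint estimation under noise (Goldenshluger and Tsybakov, 2004). The regime $h\ge\log 2$ is a sparse mixture detection problem (Cai and Wu, 2014). The rate $n^{-1/4}$ has the same source as in tests for neglected heterogeneity (Chesher, 1984) and in finite mixtures (Chen, 1995).

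**Notation.** We write $n$ for the number of observations above the deterministic threshold $w$. This is $n_0$ in STW. All probabilities are conditional on $n$ and refer to the subpopulation $\{Y>w\}$. We write $x\lesssim y$ if $x$ is at most a constant times $y$, and $x\asymp y$ if also $y\lesssim x$. The squared Hellinger distance is $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2 The Endogenous Tail Index Regression

### 2.1 Model and Confidence Set

We observe $n$ i.i.d. copies of $(Y,D,W)$. Here $D\in\{0,1\}$ is the covariate of interest and $W\in\mathbb R^p$ collects the controls. The scalar $C$ is unobserved.

**Assumption 1 (Conditional Pareto Tail).** For all $y>w$,
$$\mathbb P(Y>y\mid D,W,C)=(y/w)^{-\exp(\theta_0D+W^\intercal\beta_0+C)}.$$

**Assumption 2 (Overlap).** For a given $\Gamma\ge1$, almost surely,
$$\frac1\Gamma\le\frac{\mathbb P(D=1\mid W,C)}{\mathbb P(D=0\mid W,C)}\le\Gamma.$$

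Assumption 1 is the endogenous model in Appendix B of STW. We place no restriction on $p$, on $\beta_0$, or on the law of $(W,C)$. Since $C$ may be any function of $W$, linearity in $W$ is not a restriction either. Assumption 2 says that every type of post appears both with and without the word. Some such condition is needed, because otherwise $C$ could absorb $\theta_0D$.

We call a confidence set *honest* if it covers $\theta_0$ with probability at least $1-\delta$ under every model satisfying Assumptions 1 and 2.

**Remark 1 (On selection into the tail).** The odds in Assumption 2 equal the odds in the whole population multiplied by the ratio of the two exceedance probabilities given $(W,C)$. A bound on that ratio therefore carries overlap from the population to the tail, at the cost of a larger $\Gamma$. An orthogonality condition for an instrument has no such stability. When $w\to\infty$, the ratio can grow like a power of $w$, which is related to the loss of rank studied by Yang (2025). This is one reason to allow $\Gamma$ to grow with $n$.

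Let $m(W)$ be any fixed function, which we call the offset. It may be zero, or it may be fitted on an independent sample. Define
$$T=e^{m(W)}\log(Y/w),\qquad \Lambda=\exp\{W^\intercal\beta_0+C-m(W)\}.$$
Given $(D,W,C)$, the variable $T$ is exponential with rate $e^{\theta_0D}\Lambda$. Thus $\Lambda$ is the heterogeneity that the offset does not remove.

Let $\mathcal Q(\theta)$ be the set of probability laws $Q$ of $(D,T)$ of the form
$$Q(D=d,T>t)=\int_0^\infty\exp(-e^{\theta d}\lambda t)\,\nu_d'(d\lambda),\qquad \nu_0'/\Gamma\le\nu_1'\le\Gamma\nu_0',\tag{2.1}$$
where $\nu_0'$ and $\nu_1'$ are measures on $(0,\infty)$. The true law $P$ belongs to $\mathcal Q(\theta_0)$, with the measures $\nu_d=\mathbb P(D=d,\Lambda\in\cdot\,)$.

Let $P_n$ be the empirical law of $(D,T)$. Let $\mathcal A$ consist of the events $\{D=d,T>t\}$ and $\{D=d,T\le t\}$. Put
$$n_\delta=\frac{n}{\log(16n/\delta)},\qquad\varepsilon=n_\delta^{-1/2},\qquad\varepsilon_0=\sqrt{\frac{\log(16/\delta)}{2n}}.$$
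We assume throughout that $n_\delta\ge3$. Our confidence set $\widehat{\mathcal C}$ consists of all $\theta$ for which some $Q\in\mathcal Q(\theta)$ satisfies
$$\big|\sqrt{Q(E)}-\sqrt{P_n(E)}\big|\le\varepsilon\quad\text{and}\quad|Q(E)-P_n(E)|\le\varepsilon_0\qquad\text{for all }E\in\mathcal A.\tag{2.2}$$
For each $\theta$, this is a linear feasibility problem in $(\nu_0',\nu_1')$. Let $\mathcal E$ be the event that $Q=P$ satisfies (2.2).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) We have $\mathbb P(\mathcal E)\ge1-\delta$, and $\theta_0\in\widehat{\mathcal C}$ on $\mathcal E$. Hence $\widehat{\mathcal C}$ is honest.*

*(ii) Suppose that $\Lambda\in[a,ab]$ for some $a>0$ and $b>1$. There is a nonrandom set $\Theta_n$ that contains $\widehat{\mathcal C}$ on $\mathcal E$ and has the following property. Every honest set computed from $n'$ observations of $(D,T)$ contains each $\theta\in\Theta_n$ with probability at least*
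$$1-\delta-A\{n'(\log n_\delta)^3/n_\delta\}^{1/2},$$
*where $A$ depends only on $b$.*

Part (ii) holds separately at each distribution and each $\Gamma$. For fixed $\delta$, an honest competitor with $o(n/\log^4n)$ observations of $(D,T)$ has only trivial power against the values that our set may retain. This is so even if the competitor is tailored to the true distribution. We next compute the length of the set. The lower bounds below also allow competitors to use $W$.

### 2.2 Optimal Length

For a candidate value $\theta$, write $h=|\theta-\theta_0|$. We begin with arbitrary bounded heterogeneity.

**Theorem 2.** *(i) Suppose that Assumptions 1 and 2 hold and that $\Lambda\in[a,ab]$. On $\mathcal E$, every $\theta\in\widehat{\mathcal C}$ satisfies*
$$1-e^{-h}\le\frac{b\log(50\Gamma^2)}{\log n_\delta}.\tag{2.3}$$

*(ii) Let $b>1$ and $1<\Gamma\le n$. There is a model with $m=0$ and $\Lambda\in[1,b]$ under which every honest set has diameter at least $(\log b)(\log\Gamma)/(16\log n)$ with probability at least $1-2\delta-1/n$.*

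Suppose that there are $p$ binary covariates, that each satisfies Assumption 2 with a fixed $\Gamma$, and that the tail index is bounded away from zero and infinity as in STW. Apply part (i) to each covariate with $m=0$ and level $\delta/p$. This locates all $p$ coefficients simultaneously, with maximal error $O(1/\log\{n/\log(np)\})$.

The least favorable distribution in part (ii) has very little mass near the ends of its support. The next assumption rules this out.

**Assumption 3 (Continuous Heterogeneity).** There are constants $a>0$, $b>1$, $q\ge1$ and $c_0\in(0,1]$, and a probability measure $\mu$ on $[1,b]$, such that:

(i) $\mu(I)\ge c_0|I|^q$ for every interval $I\subset[1,b]$.

(ii) The measures $\nu_{d,W}=\mathbb P(D=d,\ \Lambda/a\in\cdot\mid W)$ satisfy $c_0\mu\le\nu_{d,W}\le\mu/c_0$ almost surely for $d=0,1$.

A uniform $\mu$ corresponds to conditional densities that are bounded above and below. The assumption also allows densities that vanish at a polynomial rate, as well as some singular laws. Within the bounds in (ii), the confounder may depend on $(D,W)$ in any way. None of $a,b,q,c_0,\mu$ needs to be known. Appendix A shows that the offset need not be known either.

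Define
$$v_b(x)=\frac1{\sqrt{x(1-x)(b-x)(x+b-1)}},\qquad
\kappa_b(h)=\begin{cases}\dfrac{\int_{e^{-h}}^1v_b(x)\,dx}{\int_0^1v_b(x)\,dx},&h\le\log2,\\[3mm]1-e^{-h},&h\ge\log2.\end{cases}\tag{2.4}$$
Both branches equal $1/2$ at $h=\log2$, because $v_b$ is symmetric about $1/2$. Hence $\kappa_b$ increases continuously from $0$ to $1$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and fix $\eta\in(0,1)$. There is a constant $A$, depending only on $(b,q,c_0,\eta)$, such that the following statements hold with $e_n=A\log\log n$. If $\mu$ is uniform, they hold with $e_n=A$.*

*(i) On $\mathcal E$, the set $\widehat{\mathcal C}$ excludes every $\theta$ for which*
$$\log\Gamma\le(1-\eta)\,\kappa_b(h)\log n_\delta-e_n.$$

*(ii) Every honest set contains $\theta$ with probability at least $1-\delta-An^{-\eta/16}$ if*
$$\log\Gamma\ge(1+\eta)\,\kappa_b(h)\log n+e_n.$$

Thus a fixed effect of size $h$ withstands confounding of strength $n^{\kappa_b(h)+o(1)}$, and no procedure can withstand more.

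The theorem also gives the optimal length with its constant. Fix $\delta$ and suppose that $\log\Gamma/\log n$ stays bounded below one. Suppose also that $\log\Gamma/\log\log n\to\infty$, or only that $\Gamma\to\infty$ if $\mu$ is uniform. Put
$$h_n=\kappa_b^{-1}(\log\Gamma/\log n).$$
On $\mathcal E$, our set lies within $(1+o(1))h_n$ of $\theta_0$. Every honest set contains each point within $(1-o(1))h_n$ of $\theta_0$ with probability at least $1-\delta-o(1)$. When $\Gamma=n^{o(1)}$, expanding (2.4) at zero gives
$$h_n\sim(1-k^2)\,\mathbf K(k)^2\left(\frac{\log\Gamma}{\log n}\right)^2,\qquad k=\frac1{2b-1},\tag{2.5}$$
where $\mathbf K(k)=\int_0^1\{(1-z^2)(1-k^2z^2)\}^{-1/2}dz$. For uniform $\mu$ and any sufficiently large fixed $\Gamma$, the optimal length is of order $1/\log^2n$.

**Remark 2 (On exceedance counts).** A comparison of exceedance counts, as in Step 1 of the proof, gives the exponent $1-e^{-h}$. The ratio of $v_b$ to the arcsine density increases on $[1/2,1)$. Hence, for every $b$ and $0<h<\log2$,
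$$\kappa_b(h)\ge\tfrac2\pi\arccos(e^{-h/2})>1-e^{-h}.$$
STW estimate a coefficient of size $0.13$ for their leading word. At this value the count exponent is $0.122$, whereas $\kappa_b(h)\ge0.227$.

Logarithmic rates are not the price of honesty as such. If no heterogeneity remains, the data reveal this fact, and the set becomes much shorter.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\mathbb P(D=d\mid W)\ge c_0>0$ for $d=0,1$. Let $\sigma^2=\operatorname{Var}(\log\Lambda)<\infty$. There is a constant $A$, depending only on $c_0$, such that the following hold.*

*(i) On $\mathcal E$, every $\theta\in\widehat{\mathcal C}$ satisfies $\min(h^2,1)\le A\Gamma(\sigma^2+\varepsilon_0)$.*

*(ii) If $\sigma=0$, $\Gamma\ge4/c_0$ and $h\le1/6$, then every honest set contains $\theta$ with probability at least $1-\delta-A\sqrt n\,h^2/\Gamma$.*

**Remark 3 (On the exogenous sparse model).** Compute the regularized estimator of STW on half of the sample, and use $m(W)=W^\intercal\widehat\beta$ on the other half. The resulting set is honest whether or not sparsity and exogeneity hold. Suppose that $C=0$ and that the conditions of their Theorem 1 hold with sparsity $s_0$. The coefficient and population prediction bounds in their proof then give $\sigma^2=O_p(s_0\log p/n)$. Under their sparsity condition for inference, and for $\Gamma=o(\sqrt n)$, our set therefore has length $O_p(\Gamma^{1/2}n^{-1/4})$. By part (ii), this order cannot be improved even when $\beta_0$ is known. Moving from $n^{-1/2}$ to $n^{-1/4}$ is the exact cost of letting the data verify exogeneity.

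### 2.3 Extensions

We give two extensions of Theorem 3. Appendix A treats an unknown high-dimensional $\beta_0$ when all covariates may be endogenous. Appendix B shows that the rate $(\log\Gamma/\log n)^2$ persists when the conditional tail is only approximately Pareto.

## 3 Summary

Under overlap, valid inference on a tail index coefficient requires neither an instrument nor sparsity. One linear programming construction attains the optimal length under arbitrary bounded heterogeneity, under continuous heterogeneity, and in the absence of heterogeneity. Under continuous heterogeneity, (2.4) gives the exact exponent of the confounding that an effect can withstand.

The analysis concerns a binary covariate with a constant coefficient, and the user must supply $\Gamma$. The constants in our bounds are not tuned for small samples, and we report no simulations. When substantial hidden heterogeneity is present, precise conclusions need large samples. The lower bounds show that this is a feature of the problem and not of the method.

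# Appendix

## A Extension to an Unknown High-Dimensional Index

When the controls are endogenous, a regularized estimator need not recover $\beta_0$. We do not need to estimate it, because every offset yields an honest set.

Let $W\in[-1,1]^p$. For $1\le s\le n$, let $\mathcal B_s$ be the set of vectors with at most $s$ nonzero entries, all in $\{j/n^2:j\in\mathbb Z,\ |j|\le n^3\}$. Put $\delta_s=\delta(6pn^3)^{-s}$. Let $\widehat{\mathcal C}^{\,\mathrm{hd}}$ be the intersection, over $s$ and $\beta\in\mathcal B_s$, of the sets $\widehat{\mathcal C}$ computed with offset $W^\intercal\beta$ and level $\delta_s$.

**Proposition 1.** *The set $\widehat{\mathcal C}^{\,\mathrm{hd}}$ is honest. Suppose in addition that $\|\beta_0\|_0\le s_0$ with $1\le s_0\le n$, that $\|\beta_0\|_\infty\le n$, that $n_{\delta_{s_0}}\ge3$, and that Assumption 3 holds for $\Lambda=e^C$. Then, with probability at least $1-\delta$, the conclusion of Theorem 3(i) holds for $\widehat{\mathcal C}^{\,\mathrm{hd}}$ with $n_{\delta_{s_0}}$ in place of $n_\delta$.*

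For fixed $\delta$ we have $n_{\delta_{s_0}}\asymp n/\{s_0\log(pn)\}$. The rate in (2.5) is therefore retained if $s_0\log p\le n^{1-c}$ for some $c>0$, and the exact constant is retained if $s_0\log p=n^{o(1)}$. No eigenvalue condition is used. The full intersection is expensive to compute, but the intersection over any subcollection, even one chosen from the data, is also honest.

## B Extension to Approximately Pareto Tails

Replace Assumption 1 by a conditional version of the class of Hall and Welsh (1984). For known $K_0\ge1$ and $\varsigma>0$, and an unknown function $B(D,W,C)\in[1/K_0,K_0]$, suppose that
$$\left|\frac{\mathbb P(T>t\mid D,W,C)}{B\exp(-e^{\theta_0D}\Lambda t)}-1\right|\le K_0e^{-\varsigma t}\qquad\text{for all }t\ge0.\tag{B.1}$$
Let $\widehat{\mathcal C}^{\,\mathrm{ap}}$ consist of all $\theta$ for which there are finite measures with $\nu_0'/(K_0^2\Gamma)\le\nu_1'\le K_0^2\Gamma\nu_0'$ such that $\bar Q_d(t)=\int\exp(-e^{\theta d}\lambda t)\,\nu_d'(d\lambda)$ satisfies
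$$\Big|\sqrt{P_n(D=d,T>t)}-\sqrt{\bar Q_d(t)}\Big|\le\varepsilon+K_0e^{-\varsigma t}\sqrt{\bar Q_d(t)}\qquad\text{for all }d,t.\tag{B.2}$$

**Proposition 2.** *Under (B.1) and Assumption 2, we have $\mathbb P(\mathcal E)\ge1-\delta$ and $\theta_0\in\widehat{\mathcal C}^{\,\mathrm{ap}}$ on $\mathcal E$. Suppose also that Assumption 3 holds with uniform $\mu$. There is a constant $A$, depending only on $(a,b,c_0,\theta_0,K_0,\varsigma)$, such that if $n_\delta\ge A$ and $2\le\Gamma\le n_\delta^{1/4}$, then on $\mathcal E$ every $\theta\in\widehat{\mathcal C}^{\,\mathrm{ap}}$ satisfies $h\le A(\log\Gamma/\log n_\delta)^2$.*

Exact Pareto tails satisfy (B.1), so Theorem 3(ii) shows that this rate is optimal for large $\Gamma$.

# Supplementary Appendix

## S Proof of Main Theorems

Sections S.1–S.5 prove the results above, and Section S.6 collects auxiliary lemmas. Throughout, we write
$$\rho=e^{-h},\qquad \ell=\log n_\delta,\qquad S_d(t)=\int e^{-\lambda t}\,\nu_d(d\lambda).$$
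Thus $\varepsilon=e^{-\ell/2}$. The condition $n_\delta\ge3$ implies $\ell>1$ and $\log\log n>1$. Adding a constant to $m$ does not change $\widehat{\mathcal C}$, so we take $a=1$. Implicit constants depend only on the quantities on which $A$ may depend.

The lower bounds use the following fact. Suppose that some model satisfying Assumptions 1 and 2 with coefficient $\theta$ gives one observation the law $Q$, and that the true law is $P$. The total variation distance between the laws of $n'$ observations is at most $\sqrt{n'}\,d_H(P,Q)$. Hence every honest set $\widetilde{\mathcal C}$ based on them satisfies
$$\mathbb P(\theta\in\widetilde{\mathcal C})\ge1-\delta-\sqrt{n'}\,d_H(P,Q).\tag{S.1}$$

### S.1 Proof of Theorem 1

Part (i) follows from Lemma S.1 and $P\in\mathcal Q(\theta_0)$. For part (ii), let $\Theta_n$ be the set of $\theta$ for which some $Q\in\mathcal Q(\theta)$ satisfies
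$$\big|\sqrt{Q(E)}-\sqrt{P(E)}\big|\le2\varepsilon\qquad\text{for all }E\in\mathcal A.\tag{S.2}$$
Then $\widehat{\mathcal C}\subset\Theta_n$ on $\mathcal E$. By (S.1), it suffices to show that (S.2) implies $d_H^2(P,Q)\lesssim\varepsilon^2\ell^3$.

*Step 1 (the two ends).* Fix $d$, and rescale $T$ in this group so that its true rates lie in $[1,b]$. Let $\bar P(t)=P(D=d,T>t)$ and $f_P=-\bar P'$, and define $\bar Q$ and $f_Q$ similarly. Both $\bar P$ and $\bar Q$ are Laplace transforms of finite measures, and $\bar P\le f_P\le b\bar P$.

Put $\pi_d=\bar P(0)$. If $\pi_d\le\varepsilon^2$, both laws give the group mass $O(\varepsilon^2)$, and it contributes $O(\varepsilon^2)$ to $d_H^2$. Otherwise let $t_1=\varepsilon^2/\pi_d\in[\varepsilon^2,1)$, and define $t_2\le\ell$ by $\bar P(t_2)=\varepsilon^2$. Since $P(D=d,T\le t)\le b\pi_dt$, (S.2) shows that both laws give mass $O(\varepsilon^2)$ to $\{D=d,\ T\notin[t_1,t_2]\}$.

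*Step 2 (the densities in between).* Fix $t\in[t_1,t_2]$. Put $r=\min(t,1)$ and $V=r\bar P(t)$, so that $\varepsilon^2\lesssim V\le1$. Consider the complex disc $|z-t|\le r/2$.

If $t\ge1$, let $G=\bar P-\bar Q$. On the disc, $|G(z)|\le\bar P(t-\frac12)+\bar Q(t-\frac12)\lesssim V$.

If $t<1$, let $G=\{\bar P(0)-\bar P\}-\{\bar Q(0)-\bar Q\}$. On the disc we have $|1-e^{-\lambda z}|\le2\min(1,\lambda t)\le4(1-e^{-\lambda t})$. Hence
$$|G(z)|\le4(P+Q)(D=d,T\le t)\lesssim\pi_dt\lesssim V.$$

In both cases, (S.2) gives $|G|\lesssim\varepsilon\sqrt V$ on the real diameter. Lemma S.3 yields $|f_P(t)-f_Q(t)|=|G'(t)|\lesssim\varepsilon\ell\sqrt V/r$. Therefore
$$\int_{[t_1,t_2]}\big(\sqrt{f_P}-\sqrt{f_Q}\big)^2\le\int_{[t_1,t_2]}\frac{(f_P-f_Q)^2}{f_P}\lesssim\varepsilon^2\ell^2\int_{[t_1,t_2]}\frac{dt}{\min(t,1)}\le2\varepsilon^2\ell^3.$$
Summing over $d$ completes the proof. ∎

### S.2 Proof of Theorem 2

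*Step 1 (upper bound).* Let $S=S_0+S_1$ and choose $t$ with $S(t)=\varepsilon^2$. Since $\Lambda\le b$, we have $t\ge\ell/b$. Since $\Lambda\ge1$, we have $S(\rho t)\ge e^{(1-\rho)t}\varepsilon^2$. Overlap gives $S\le2\Gamma S_1$, so Lemma S.2 gives $S(\rho t)\le50\Gamma^2\varepsilon^2$. These inequalities imply (2.3).

*Step 2 (lower bound).* Put $L=\log b$, $k=8(\log n)/L$ and $h=(\log\Gamma)/(2k)\le L/16$. Let $g_y$ be the probability density on $[0,L]$ proportional to $\exp(-k|c+y-L/2|)$. Take $W=0$ and $\mathbb P(D=1)=1/2$.

In the first model, the coefficient is $0$ and $C$ has density $g_0$ in both groups. In the second model, the coefficient is $h$, and $C$ has density $g_0$ given $D=0$ and density $g_h$ given $D=1$. Both models satisfy Assumption 2, because $e^{-2kh}\le g_h/g_0\le e^{2kh}=\Gamma$.

Given $D=1$, the log tail index has a Laplace law centered at $L/2$, conditioned on $[0,L]$ in the first model and on $[h,L+h]$ in the second. Each conditioning removes mass at most $e^{-kL/4}=n^{-2}$. The two sample laws are therefore within $1/n$ in total variation. Under the first model, an honest set contains both $0$ and $h$ with probability at least $1-2\delta-1/n$. ∎

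### S.3 Proof of Theorem 3

Steps 1 to 3 prove part (i), and Steps 4 to 6 prove part (ii). Write $K=[1,b]$ and $s=1-\rho$, and let $u$, $\gamma$ and $\Phi_N$ be as in Lemma S.4. When $\mu$ is uniform we take $q=1$. Restricting the integral to $[1,\,1+\min(b-1,1)/(1+t)]$ shows that
$$\int e^{-\lambda t}\,\mu(d\lambda)\gtrsim k_*(t):=(1+t)^{-q}e^{-t}.\tag{S.3}$$

For part (i), work on $\mathcal E$, let $\theta\in\widehat{\mathcal C}$, and take $R_0,R_1$ from Lemma S.2. Put $x=\kappa_b(h)\ell$. We must show that
$$(1-\eta)x<\log\Gamma+e_n.\tag{S.4}$$
By enlarging $A$, we may assume that $x$ exceeds any given constant.

*Step 1 (large effects).* Since $S_0(\ell)\le\varepsilon^2$, Lemma S.2 and (S.3) give $\ell^{-q}e^{-\rho\ell}\lesssim\Gamma e^{-\ell}$. If $\rho\le1/2$, then $x=s\ell\ge\ell/2$. Hence $e^x\lesssim\Gamma x^q$, which implies (S.4).

*Step 2 (a test function for small effects).* Now let $\rho>1/2$. By Lemma S.4(ii),
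$$x=u(\rho)\ell,\qquad s\asymp(x/\ell)^2,\qquad s\ell\le x.$$
By the same lemma, we can fix $0<\zeta\le\min(\eta/8,\,b-1)$ so that
$$u\big(1-(1-2\zeta)s'\big)\ge(1-\eta/8)\,u(1-s')\qquad\text{for all }s'\in[0,1/2].\tag{S.5}$$
Let $N=\lfloor(1-\zeta)\ell/(2\gamma)\rfloor$ and $M=e^{\gamma N}$. Then $N\asymp\ell$ and $M\varepsilon\le e^{-\zeta\ell/2}$. Define
$$f(\lambda)=\left\{\frac{\Phi_N(\zeta+(1-\zeta)\lambda)-1}{\lambda-1}\right\}^2.$$
This function is nonnegative on $(0,\infty)$. It is analytic on $\operatorname{Re}\lambda\ge-\zeta$, where $|f(\lambda)|\le4M^2/|\lambda-1|^2$. On the line $\operatorname{Re}\lambda=1/2$, we have $|f(\lambda)|\le4M/|\lambda-1|^2$.

By Laplace inversion, $f(\lambda)=\int_0^\infty e^{-\lambda t}\psi(t)\,dt$ for a real function $\psi$. Evaluating the inversion integral on the lines $\operatorname{Re}\lambda=-\zeta$ and $\operatorname{Re}\lambda=1/2$ gives
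$$|\psi(t)|\lesssim\min\big(M^2e^{-\zeta t},\ Me^{t/2}\big).\tag{S.6}$$

Lemma S.2 and $S_1(t)\le e^{-t}$ give $|R_1(t)-S_1(\rho t)|\le4\varepsilon e^{-\rho t/2}+4\varepsilon^2$. Using the second bound in (S.6) for $t\le\ell$ and the first for $t>\ell$, we obtain
$$\int_0^\infty|\psi(t)|\,|R_1(t)-S_1(\rho t)|\,dt\lesssim(M\varepsilon\ell+M^2\varepsilon^2)\,e^{s\ell/2}\lesssim e^{x/2}.$$
The same calculation with $\rho=1$ gives $\int|\psi|\,|R_0-S_0|\lesssim1$.

Since $f\ge0$ and $\nu_1'\le\Gamma\nu_0'$, Fubini's theorem gives $\int\psi R_1=\int f\,d\nu_1'\le\Gamma\int\psi R_0$. Consequently,
$$\int f(\rho\lambda)\,\nu_1(d\lambda)\lesssim\Gamma\left(\int f\,d\nu_0+1\right)+e^{x/2}.\tag{S.7}$$

*Step 3 (the two sides of (S.7)).* Lemma S.4 gives $|\Phi_N|\lesssim1$ within distance $1/(2N^2)$ of $K$. Cauchy's estimate then gives $|\Phi_N'|\lesssim N^2$ on $K$. Hence $f(\lambda)\lesssim\min\{N^4,(\lambda-1)^{-2}\}$ on $K$. It follows that $\int f\,d\nu_0\lesssim\ell^4$ in general, and that $\int f\,d\nu_0\lesssim\ell^2$ when $\mu$ is uniform.

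For $\lambda\in[1,1+\zeta s]$, we have $|\rho\lambda-1|\le s$ and
$$\rho\le\zeta+(1-\zeta)\rho\lambda\le1-(1-2\zeta)s.$$
By (S.5), the value of $\Phi_N$ at this point is at least $\cosh\{\gamma N(1-\eta/8)u(\rho)\}$. Moreover, $2\gamma N(1-\eta/8)u(\rho)\ge(1-\eta/4)x-\gamma$. Since $x$ is large and $\nu_1([1,1+\zeta s])\gtrsim s^q$,
$$\int f(\rho\lambda)\,\nu_1(d\lambda)\gtrsim s^{q-2}e^{(1-\eta/4)x}.$$

If $\mu$ is uniform, (S.7) becomes $e^{(1-\eta/4)x}\lesssim\Gamma x^2+e^{x/2}$. This implies (S.4) with $e_n=A$. In general, $s\gtrsim\ell^{-2}$, and (S.7) gives $e^{(1-\eta/4)x}\lesssim\ell^{2q+4}(\Gamma+e^{x/2})$. Whichever of $\Gamma$ and $e^{x/2}$ is larger, (S.4) follows with $e_n=A\log\log n$. This proves part (i).

*Step 4 (a confounded alternative).* From now on, put
$$\zeta=\eta/4,\qquad x=\kappa_b(h)\log n,\qquad\omega=2/(c_0\Gamma).$$
The hypothesis of part (ii) is $\log\Gamma\ge(1+\eta)x+e_n$. For large $A$ it implies $\omega\le c_0/2$.

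For a signed measure $\sigma$, let $\sigma^r$ be its image under $\lambda\mapsto r\lambda$, and put $k_\sigma(t)=\int\lambda e^{-\lambda t}\sigma(d\lambda)$. For each $r\in\{\rho,1/\rho\}$, Steps 5 and 6 find a measurable function $g_r$ with $|g_r|\le1$ such that $\sigma_r=\omega\mu^r-(c_0/2)g_r\mu$ satisfies
$$\int_0^\infty\min\big(k_{\sigma_r}^2/k_*,\ |k_{\sigma_r}|\big)\,dt\lesssim n^{-1-\zeta/2}.\tag{S.8}$$

We first show that (S.8) proves part (ii). Let $r=e^{\theta_0-\theta}$ and define
$$\nu_{0,W}'=\nu_{0,W}+\sigma_r,\qquad\nu_{1,W}'=(\nu_{1,W}+\sigma_{1/r})^r.$$
By Assumption 3, both measures lie between $\omega(\mu+\mu^r)$ and $(2/c_0)(\mu+\mu^r)$. Their ratio therefore lies in $[1/\Gamma,\Gamma]$. Divide both by their combined mass, which does not depend on $W$, and use them as the law of $(D,\Lambda)$ given $W$. Keep $\beta_0$ and the law of $W$, and take the coefficient to be $\theta$. This defines a model satisfying Assumptions 1 and 2.

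Before normalization, the density of $(D,T)$ given $W$ differs from the true one by $k_{\sigma_r}$ in group $0$ and by $k_{\sigma_{1/r}}$ in group $1$. By (S.3), the true density is at least a constant times $k_*$. For $y>0$ and $y+z\ge0$,
$$(\sqrt{y+z}-\sqrt y)^2\le\min(z^2/y,|z|).$$
Hence (S.8) bounds the squared Hellinger distance before normalization. Normalization at most doubles the distance, by the triangle inequality. The laws of $(D,T,W)$ thus satisfy $d_H^2\lesssim n^{-1-\zeta/2}$, and (S.1) gives part (ii).

*Step 5 (proof of (S.8) when $\kappa_b(h)\ge(1-\zeta)/2$).* Take $g_r=0$. Put $\bar\rho=\min(\rho,1/2)$ and $t_0=(1+\zeta)\log n$. We have $\kappa_b(h)\ge(1-\zeta)(1-\bar\rho)$ and $(1+\eta)(1-\zeta)\ge1+\zeta$. Hence $\omega\lesssim e^{-(1-\bar\rho)t_0}$.

If $\rho\le\zeta/4$, then $\int|k_{\sigma_r}|=\omega\lesssim n^{-1-\zeta/2}$. Otherwise $|k_{\sigma_r}(t)|\lesssim\omega e^{-\bar\rho t}$ for both values of $r$. Splitting the integral in (S.8) at $t_0$ bounds it by a constant times
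$$\omega^2t_0^{q+1}e^{(1-2\bar\rho)t_0}+\omega e^{-\bar\rho t_0}\lesssim t_0^{q+1}e^{-t_0}\lesssim n^{-1-\zeta/2}.$$

*Step 6 (proof of (S.8) when $\kappa_b(h)<(1-\zeta)/2$).* Here $\rho>1/2$, so $k_{\mu^r}$ belongs to the Hilbert space $L^2(dt/k_*)$. By the separation theorem, the distance from $\omega k_{\mu^r}$ to the convex set $\{(c_0/2)k_{g\mu}:|g|\le1\}$ equals
$$\sup_\phi\left\{\omega\int f_\phi\,d\mu^r-\frac{c_0}2\int|f_\phi|\,d\mu\right\},\qquad f_\phi(\lambda)=\lambda\int_0^\infty e^{-\lambda t}\phi(t)\,dt.$$
The supremum is over real $\phi$ with $\int\phi^2k_*\le1$. Put $\tau=n^{-(1+\zeta)/2}$. It suffices to prove, for each such $f=f_\phi$, that
$$\omega\int|f|\,d\mu^r\le\frac{c_0}2\left(\int|f|\,d\mu+\tau\right).\tag{S.9}$$
Indeed, the distance is then less than $\tau$, so some $g_r$ gives $\int k_{\sigma_r}^2/k_*\le\tau^2$.

By Lemma S.4(i), the set $U=\{u\le(1-\zeta)/2\}$ is a compact subset of $\{\operatorname{Re}z>1/2\}$. The Cauchy–Schwarz inequality shows that $f$ is analytic in this half-plane and that $|f|\le A_1$ on $U$, for a constant $A_1\ge1$. Let $M_f=\max(\sup_K|f|,\tau)$. The function
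$$\log|f|-\log M_f-\frac{2u}{1-\zeta}\log\frac{A_1}{M_f}$$
is subharmonic on $\{0<u<(1-\zeta)/2\}$ and nonpositive on its boundary. Since $M_f\ge\tau$ and $(1+\zeta)/(1-\zeta)\le1+2\eta/3$, the maximum principle gives
$$|f(z)|\le A_1M_f\,n^{(1+2\eta/3)u(z)}\qquad\text{on }U.\tag{S.10}$$

By (S.10) and Lemma S.4(i), $|f|\lesssim M_f$ within distance $c/\log^2n$ of $K$, for a small constant $c$. Thus $|f'|\lesssim M_f\log^2n$ on $K$. If $M_f>\tau$, it follows that $|f|\ge M_f/2$ on a subinterval of $K$ of length $\gtrsim1/\log^2n$. In every case, Assumption 3(i) gives
$$M_f\lesssim(\log n)^{2q}\left(\int|f|\,d\mu+\tau\right).\tag{S.11}$$

The measure $\mu^r$ is supported in $[\rho,b/\rho]$, where $u\le u(\rho)$ by Lemma S.4(ii). Hence (S.10) and (S.11) yield
$$\int|f|\,d\mu^r\lesssim(\log n)^{2q}\,e^{(1+2\eta/3)x}\left(\int|f|\,d\mu+\tau\right).$$
This implies (S.9) when $e_n=A\log\log n$ and $A$ is large.

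If $\mu$ is uniform, then $\mu^r\le2\mu$ on $K$ and $\mu^r(K^c)\lesssim s\lesssim x^2/\log^2n$. We therefore apply (S.10) only outside $K$ and obtain
$$\int|f|\,d\mu^r\lesssim\big(1+x^2e^{(1+2\eta/3)x}\big)\left(\int|f|\,d\mu+\tau\right).$$
The first factor is $O(e^{(1+\eta)x})$, so (S.9) holds with $e_n=A$. ∎

### S.4 Proof of Theorem 4

*Step 1 (upper bound).* Shift the offset so that $\mathbb E\log\Lambda=0$. Let
$$f(\lambda)=\frac{(\lambda-1)^2}{(\lambda+1)(\lambda+2)}=1+\frac4{\lambda+1}-\frac9{\lambda+2}.$$
Then $f(\lambda)\asymp\min(\log^2\lambda,1)$ on $(0,\infty)$. If a finite measure has Laplace transform $R$, the integral of $f$ against it equals $R(0)+\int_0^\infty(4e^{-t}-9e^{-2t})R(t)\,dt$. Lemma S.2 therefore gives
$$\int f(\rho\lambda)\,\nu_1(d\lambda)\le\Gamma\int f\,d\nu_0+38\,\Gamma\varepsilon_0\lesssim\Gamma(\sigma^2+\varepsilon_0).$$
Also $\min(h^2,1)\lesssim f(\rho\lambda)+\log^2\lambda$. Integrating this inequality against $\nu_1$, whose mass is at least $c_0$, proves part (i).

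*Step 2 (lower bound).* Take $\Lambda=1$ and put $\omega=1/(c_0\Gamma)\le1/4$. Let $x_0,x_1$ solve
$$(1-\omega)x_0+\omega x_1=0,\qquad\theta+(1-\omega)x_1+\omega x_0=\theta_0.$$
Then $|x_0-x_1|\le2h$. Keep the law of $(D,W)$ and take the coefficient to be $\theta$. Given $D=d$ and $W$, let $\log\Lambda$ equal $x_d$ with probability $1-\omega$ and $x_{1-d}$ otherwise. This model satisfies Assumption 2.

In each group, the new log rate differs from the true one by a variable $\xi$ with $\mathbb E\xi=0$, $|\xi|\le1/3$ and $\mathbb E\xi^2\le4\omega h^2$. When the true rate is scaled to one, the likelihood ratio at $T=t$ is $\mathbb E\exp\{\xi-(e^\xi-1)t\}$. By Taylor's theorem, it differs from one by $O(\omega h^2(1+t)^2e^{t/3})$. This bound is square integrable against $e^{-t}$, so $d_H\lesssim\omega h^2$. Part (ii) follows from (S.1). ∎

### S.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Since $|\mathcal B_s|\le(3pn^3)^s$, the levels sum to at most $\delta$. All the events $\mathcal E$ therefore hold together with probability at least $1-\delta$, which proves honesty.

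Some $\beta\in\mathcal B_{s_0}$ satisfies $|W^\intercal(\beta-\beta_0)|\le1/n$. Replacing the offset $W^\intercal\beta$ by $W^\intercal\beta_0$ changes the probability of each event in $\mathcal A$ by at most $1/n\le\varepsilon^2$. For every $\theta$ accepted with offset $W^\intercal\beta$, the square-root bounds of Lemma S.2 thus hold for $\Lambda=e^C$, with $3\varepsilon$ in place of $2\varepsilon$. Steps 1 to 3 of Section S.3 use only these bounds, and only their constants change. ∎

*Proof of Proposition 2.* Redefine $\nu_d=\mathbb E[B\,1\{D=d,\Lambda\in\cdot\,\}]$. The ratio of these measures lies between $1/(K_0^2\Gamma)$ and $K_0^2\Gamma$. By (B.1), they satisfy (B.2) with $\theta=\theta_0$ on $\mathcal E$. Coverage follows from Lemma S.1.

Let $\theta\in\widehat{\mathcal C}^{\,\mathrm{ap}}$, and rescale time so that $a=1$. Compare (B.2) for the accepted measures and for the true ones, and relabel as in Lemma S.2. This gives $\nu_1'\le K_0^2\Gamma\nu_0'$ and a constant $\varsigma'>0$ such that
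$$\Big|\sqrt{R_d(t)}-\sqrt{S_d(\rho^dt)}\Big|\lesssim\varepsilon+e^{-\varsigma'\rho^dt}\sqrt{S_d(\rho^dt)}\tag{S.12}$$
whenever $\rho^dt$ exceeds a constant.

If $\rho\le1/2$, take $t=\ell/(2\rho)\ge\ell$. By (S.3) and (S.12), $R_1(t)\gtrsim e^{-\ell/2}/\ell$ and $R_0(t)\lesssim e^{-\ell}$. For large $n_\delta$, this contradicts $\Gamma\le e^{\ell/4}$. Hence $\rho>1/2$.

Put $t_0=\ell/2$ and $c_1=\min(1,\varsigma')/4$. For $t\ge t_0$, (S.12) gives
$$|R_d(t)-S_d(\rho^dt)|\lesssim e^{-c_1\ell-\rho^dt_0}.$$
Define $s$, $x$, $f$ and $\psi$ as in Step 2 of Section S.3, but with $\eta=1/2$, $\zeta\le c_1/4$ and $N=\lfloor c_1\ell/(2\gamma)\rfloor$. By (S.6), $\int|\psi|\lesssim e^{c_1\ell}$. The function $\psi(t-t_0)1\{t>t_0\}$ has the nonnegative Laplace transform $e^{-\lambda t_0}f(\lambda)$. Use it in the derivation of (S.7) and multiply by $e^{\rho t_0}$. This gives
$$\int e^{-\rho(\lambda-1)t_0}f(\rho\lambda)\,\nu_1(d\lambda)\lesssim\Gamma\left(\int f\,d\nu_0+1\right)\lesssim\Gamma\ell^2.$$
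On $[1,1+\zeta s]$, the exponential factor is at least $e^{-\zeta x}$. As in Step 3, $f(\rho\lambda)\gtrsim s^{-2}e^{c_1x/2}$ there when $x$ is large. Thus $e^{c_1x/4}\lesssim\Gamma x^2$, so $x\lesssim\log\Gamma$. The claim follows from $h\asymp(x/\ell)^2$. ∎

### S.6 Auxiliary Lemmas and Their Proofs

**Lemma S.1 (Confidence band).** *For every law $P$ of $(D,T)$, we have $\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* The class $\mathcal A$ consists of four nested families. By the quantile transform, it suffices to bound the failure probability by $\delta/4$ for the empirical distribution function $G_n$ of a uniform sample.

Suppose that $\sqrt{G_n(y)}>\sqrt y+\varepsilon$ and $G_n(y)=j/n$. Then $1\le j\le n$ and $G_n(y_j)\ge j/n$, where $y_j=(\sqrt{j/n}-\varepsilon)^2$. The Kullback–Leibler divergence dominates $d_H^2$, so the Chernoff bound gives this event probability at most $e^{-n\varepsilon^2}$. Downward deviations are handled in the same way, with $(\sqrt{j/n}+\varepsilon)^2$ and $0\le j<n$. The first inequality in (2.2) thus fails with probability at most $2ne^{-n\varepsilon^2}=\delta/8$.

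Massart (1990) shows that $\mathbb P(\sup_y|G_n(y)-y|>\varepsilon_0)\le2e^{-2n\varepsilon_0^2}$, and this bound also equals $\delta/8$. ∎

**Lemma S.2 (Consequences of acceptance).** *On $\mathcal E$, let $\theta\in\widehat{\mathcal C}$, and exchange the labels of the two groups if $\theta<\theta_0$. There are finite measures $\nu_1'\le\Gamma\nu_0'$ on $(0,\infty)$ whose Laplace transforms $R_0,R_1$ satisfy, for all $t\ge0$ and $d=0,1$,*
$$\Big|\sqrt{R_d(t)}-\sqrt{S_d(\rho^dt)}\Big|\le2\varepsilon,\qquad|R_d(t)-S_d(\rho^dt)|\le2\varepsilon_0.$$
*In particular, $S_1(\rho t)\le\Gamma\big(\sqrt{S_0(t)}+4\varepsilon\big)^2$.*

*Proof.* Take the measures in (2.1) for a law $Q$ satisfying (2.2). Since $P$ also satisfies (2.2), the stated bounds hold between $R_0(t)$ and $S_0(t)$, and between $R_1(t)$ and $S_1(e^{\theta_0-\theta}t)$. This is the claim if $\theta\ge\theta_0$. Otherwise, replace each $R_d(t)$ by $R_d(\rho t)$, which dilates both measures by the same factor, and exchange the labels. The last inequality follows from $R_1\le\Gamma R_0$. ∎

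**Lemma S.3 (Derivative bound).** *Let $G$ be analytic on a closed disc of radius $r$ centered at a real point $t$. Suppose that $|G|\le M_1$ on the disc and $|G|\le M_0$ on its real diameter, where $0<M_0\le M_1$. Then $|G'(t)|\lesssim M_0\log(eM_1/M_0)/r$, with a universal constant.*

*Proof.* Take $t=0$ and $r=1$. On each half-disc, the function $\frac2\pi|\arg\frac{1+z}{1-z}|$ is harmonic, equals $0$ on the diameter and $1$ on the arc, and is at most $2|z|$. The maximum principle gives $|G(z)|\le M_0(M_1/M_0)^{2|z|}$. Apply Cauchy's estimate on the circle of radius $1/\log(eM_1/M_0)$. ∎

**Lemma S.4 (Extremal functions).** *Let $K=[1,b]$ and $K'=[1-b,0]$. There are a constant $\gamma>0$ and a continuous function $u$ from the Riemann sphere to $[0,1]$, harmonic outside $K\cup K'$, with the following properties.*

*(i) The function $u$ vanishes exactly on $K$, and $u(z)\lesssim\operatorname{dist}(z,K)^{1/2}$. It equals $1/2$ at infinity and on the line $\operatorname{Re}z=1/2$. It is less than $1/2$ exactly on $\{\operatorname{Re}z>1/2\}$.*

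*(ii) The function $u$ decreases on $[0,1]$, and $u(1-s)/\sqrt s$ extends to a positive continuous function on $[0,1/2]$. For $\rho\in[1/2,1]$, we have $u(\rho)=\kappa_b(-\log\rho)\ge1-\rho$, and $u\le u(\rho)$ on $[\rho,b/\rho]$.*

*(iii) For each integer $N\ge1$ there is a function $\Phi_N$, analytic outside $K'$ and real on $\mathbb R\setminus K'$, such that $|\Phi_N|\le e^{\gamma Nu}$ outside $K'$ and $\Phi_N=\cosh(\gamma Nu)$ on $(0,1]$.*

*Proof. Step 1 (construction).* Continue $v_b$ analytically from $(0,1)$ to the upper half-plane, and put
$$F(z)=\int_z^1v_b\Big/\int_0^1v_b.$$
By the Schwarz–Christoffel formula (Ahlfors, 1979, Chapter 6), $F$ maps the upper half-plane conformally onto a rectangle and extends to a homeomorphism of the closures. We write the closed rectangle as $\{0\le\operatorname{Re}\le1,\ -\pi/\gamma\le\operatorname{Im}\le0\}$, which defines $\gamma$. The segments $[0,1]$, $K$ and $K'$ go to the sides $\operatorname{Im}=0$, $\operatorname{Re}=0$ and $\operatorname{Re}=1$. The rest of the extended real line goes to the fourth side.

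Put $u=\operatorname{Re}F$ and $\Phi_N=\cosh(\gamma NF)$. Extend them by $u(\bar z)=u(z)$ and $\Phi_N(\bar z)=\overline{\Phi_N(z)}$. The function $\Phi_N$ is real on $\mathbb R\setminus K'$, and $\operatorname{Im}F$ is locally constant on $\mathbb R\setminus(K\cup K')$. The reflection principle gives part (iii) and the harmonicity of $u$.

*Step 2 (part (i)).* The construction shows that $u$ vanishes exactly on $K$. Near $K$ we have $|F'(z)|\lesssim\operatorname{dist}(z,K)^{-1/2}$, and integration gives the stated bound. By the maximum principle, $u$ is the only continuous function that is harmonic outside $K\cup K'$ and equals $0$ on $K$ and $1$ on $K'$. Hence $u(1-\bar z)=1-u(z)$. This symmetry and the strong maximum principle give the remaining claims.

*Step 3 (part (ii)).* On $[0,1]$ we have $u=F$. This gives monotonicity, the identity with $\kappa_b$, and the behavior of $u(1-s)/\sqrt s$. Since $(b-x)(x+b-1)=b(b-1)+x(1-x)$, the function $v_b$ increases on $[1/2,1)$. Thus $u$ is concave there, and it lies above its chord $1-\rho$.

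Finally, define the Möbius involution $J$ by
$$\big(J(z)-\tfrac12\big)\big(z-\tfrac12\big)=\tfrac12\big(b-\tfrac12\big).$$
It preserves both $K$ and $K'$, so $u\circ J=u$. For $\lambda\in[b,b/\rho]$, we have $J(\lambda)\le1$ and
$$J(\lambda)-\frac12\ge\frac{\rho(2b-1)}{2(2b-\rho)}\ge\frac{\rho}{2(2-\rho)}\ge\rho-\frac12,$$
where the last inequality is equivalent to $(1-\rho)^2\ge0$. Hence $u(\lambda)=u(J(\lambda))\le u(\rho)$. The same bound on $[\rho,b]$ follows from monotonicity and $u=0$ on $K$. ∎
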